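\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kol}{\mathrm{Kol}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Sharp Bounds for KL-divergence by Integral Norms in the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well the Kullback-Leibler divergence $D(S_n)$ between a normalized sum of i.i.d.\ real random variables and the Gaussian law is controlled by the distance $\Delta_n=\|p_n-\phi\|_r$ between their densities, $1\le r\le\infty$. Suppose the summands have a fixed non-Gaussian law with finite entropy and a finite moment of order $s\ge2$, and let $m=\lfloor s/2\rfloor$. Then $D(S_n)$ is asymptotically at most an explicit constant times $\Delta_n/\ln^{m-1}(1/\Delta_n)$. For every $s$ we construct a law that attains this constant along a subsequence. In particular, finite variance and entropy give the sharp reverse Pinsker inequality $D(S_n)\le(\sqrt{2\pi e}/4+o(1))\|p_n-\phi\|_1$, and no moment of finite order raises the exponent above $1$. We prove two further sharp results for the $L^1$ norm. For fixed $n\ge2$, the best exponent valid uniformly over summands of bounded divergence is $1-1/n$. In the conditional central limit theorem with integrable conditional variance and Fisher information, the best bound for the expected divergence has order $\Delta\ln(1/\Delta)$, where $\Delta$ is the expected distance.
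\end{abstract}
\end{frontmatter}

\section{Introduction}
Call a real random variable $X$ \emph{standardized} if it has a density $p$, mean $0$ and variance $1$. Let $G$ be a standard Gaussian variable and $\phi$ its density. Pinsker's inequality bounds the KL-divergence between $X$ and $G$ from below:
\begin{equation}
D(X):=\int_\R p\ln\frac{p}{\phi}\ge\frac12\|p-\phi\|_1^2 .
\end{equation}
For other means and variances, $D$ is defined by standardizing first.

An inequality in the opposite direction needs an extra hypothesis. The reverse Pinsker inequalities of Sason (2015) \cite{Sason} and Binette (2019) \cite{Binette} use a bounded density ratio, and that of Meckes and Meckes (2014) \cite{MM} uses log-concavity. Yao and Liu (2024) \cite{YL} use a moment condition and stronger norms.
\begin{lemma}[Corollary 2.6 in \cite{YL}]\label{YLlemma}
Let $X$ be standardized, $\E|X|^s<\infty$ for some $s>2$, and $\Delta=\|p-\phi\|_\infty\le1/2$. Then
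\begin{equation}
D(X)\le C(\E|X|^s)^{2/s}\left(\Delta\sqrt{\ln(1/\Delta)}\right)^{1-2/s}.
\end{equation}
\end{lemma}
They obtain the same exponent $1-2/s$ for $\|p-\phi\|_1+\|p-\phi\|_2$. For the $L^2$ norm, Bobkov and Marsiglietti (2020) \cite{BM} had reached the exponent $1$ with a logarithmic loss.
\begin{lemma}[Proposition 2.1 in \cite{BM}]\label{BMlemma}
If $X$ is standardized and $\Delta=\|p-\phi\|_2\le1/e$, then $D(X)\le C\Delta\ln^{5/4}(1/\Delta)$.
\end{lemma}

Both papers use these bounds to pass from a local limit theorem to an entropic one. The basic case is
$$S_n=\frac{X_1+\cdots+X_n}{\sqrt n},$$
where the $X_i$ are independent copies of $X$. We write $p_n$ for the density of $S_n$. Barron (1986) \cite{Barron} proved that $D(S_n)\to0$ when $D(X)<\infty$. Bobkov, Chistyakov and G\"otze (2013) \cite{BCG} found rates in terms of $n$, of which we will use the following.
\begin{lemma}[from Corollary 1.2 in \cite{BCG}]\label{BCGlemma}
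Let $X$ be standardized, $D(X)<\infty$ and $\E|X|^s<\infty$ for some $s\ge4$. If $3\le k\le s$ is an integer and $\E X^j=\E G^j$ for all $j<k$, then
\begin{equation}
D(S_n)=O(n^{2-k})+o\left((n\ln n)^{1-s/2}\right).
\end{equation}
\end{lemma}

In this paper we ask how far Lemmas \ref{YLlemma} and \ref{BMlemma} can be improved for $S_n$. Upper bounds in terms of $n$ do not settle this, because $\|p_n-\phi\|_r$ may be much smaller than a moment condition guarantees.

Our results are organized as follows. The main ones are in Section \ref{sec3}. Let $X$ be standardized and non-Gaussian, with $D(X)<\infty$ and $\E|X|^s<\infty$ for some $s\ge2$. Put $m=\lfloor s/2\rfloor$ and $\Delta_n=\|p_n-\phi\|_r$. Theorem \ref{upper} states that, for all $1\le r\le\infty$,
\begin{equation}\label{intro-main}
\limsup_{n\to\infty}\frac{D(S_n)\,(\ln^+(1/\Delta_n))^{m-1}}{\Delta_n}\le\frac{(2m)!\,(m-1)^{m-1}}{(2m)^m\,\|\phi^{(2m)}\|_r},
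\end{equation}
where $0^0=1$. Theorem \ref{lower} constructs, for every $s$, a law for which equality holds. Thus the right exponent is $1$ for every finite $s$, and the best bound changes only when $s$ reaches an even integer, where it gains one logarithm. Both theorems also hold for the Kolmogorov distance. Section \ref{sec2} prepares the entropy estimates and finds the best $L^1$ exponent, $1-1/n$, for a fixed number of summands of bounded divergence (Theorem \ref{fixedn}). Section \ref{sec4} shows that the $L^1$ case of \eqref{intro-main} does not extend to the conditional setting of \cite{YL}, where a logarithm is necessarily lost (Theorem \ref{conditional}).

Several tools come from earlier work. The approximation of $p_n-\phi$ by a term that is linear in the law of $X$ follows the leading term approach of Hall \cite{Hall}. The binomial decomposition for unbounded densities is classical, and we use it as in \cite{BCG}. The use of the variance to control the tails in \eqref{L1general} is taken from \cite{BM}. We prove the versions that we need.

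\section{Bounds for KL-divergence with a Fixed Number of Summands}\label{sec2}
In this section $C$ denotes an absolute constant. Integrals without limits are over $\R$, and $a^+=\max\{a,0\}$.

\subsection{The General Case}
For $\eta>0$ and a density $p$, define
$$w_\eta:=\ln\left(1+\frac\eta\phi\right),\qquad R_\eta(p):=\int_0^\infty\!\!\int\left(p-e^v(\phi+\eta)\right)^+dx\,dv .$$
\begin{lemma}\label{entropy}
If $X$ is standardized and $\eta>0$, then
\begin{equation}\label{split}
D(X)\le\int\frac{((\phi-p)^+)^2}{\phi}+\int(p-\phi)^+w_\eta+R_\eta(p).
\end{equation}
Consequently, with $\Delta=\|p-\phi\|_1$,
\begin{equation}\label{L1general}
D(X)\le C\Delta\ln\frac{4(1+\eta)}{\Delta}+R_\eta(p).
\end{equation}
\end{lemma}
\pf
We have $D(X)=\int(p\ln(p/\phi)-p+\phi)$. Where $p\le\phi$, the integrand is at most $(p-\phi)^2/\phi$. Where $p>\phi$, it equals $\int_0^\infty(p-e^u\phi)^+du$. Splitting this integral at $u=w_\eta$ gives \eqref{split}.

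The first term of \eqref{split} is at most $\Delta$, and $w_\eta(x)\le x^2/2+\ln(1+\sqrt{2\pi}\eta)$. Since $\E X^2=1$, for every $A>0$,
$$\int x^2(p-\phi)^+=\int x^2(\phi-p)^+\le A^2\Delta+Ce^{-A^2/4}.$$
Taking $A^2=4\ln(4/\Delta)$ and using $\Delta\le2$, we obtain \eqref{L1general}.
\e

For lower bounds we use a standard consequence of the variational formula for KL-divergence.
\begin{lemma}\label{event}
If $X$ is standardized and $\P(X\in A)\ge\alpha\ge\beta\ge\P(G\in A)$ with $\beta>0$, then $D(X)\ge\alpha(\ln(\alpha/\beta)-1)$.
\end{lemma}
\pf
Take $g=\ln(\alpha/\beta)1_A$ in $D(X)\ge\E g(X)-\ln\E e^{g(G)}$, and note that $\E e^{g(G)}\le1+\alpha$.
\e

\subsection{The Case of Sums}
The term $R_\eta$ measures the high peaks of a density. A sum can have such a peak only if every summand contributes to it.
\begin{lemma}\label{peaks}
Let $X$ be standardized, $D(X)<\infty$, $n\ge2$ and $0<\eta\le1$. If $\int(p_n-\phi-\eta)^+\le a$, then
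\begin{equation}
R_\eta(p_n)\le a\ln(n^{3/2}/\eta)+2(1+D(X))\,a^{1-1/n}.
\end{equation}
\end{lemma}
\pf
Put $K=1+D(X)$. Since $\phi\le1$ and $t\ln t\ge-1$, we have $\int p\ln^+p\le\int p\ln^+(p/\phi)\le K$. Hence, for $u>0$, the function $b=p1_{\{p>e^u\}}$ has mass at most $K/u$. Moreover,
$$p^{*n}-b^{*n}=(p-b)*\sum_{k=0}^{n-1}p^{*k}*b^{*(n-1-k)}\le ne^u .$$
After rescaling, $\int(p_n-n^{3/2}e^u)^+\le(K/u)^n$. So the inner integral defining $R_\eta(p_n)$ is always at most $a$, and at $v=u+\ln(n^{3/2}/\eta)$ it is also at most $(K/u)^n$. It remains to use
$$\int_0^\infty\min\{a,(K/u)^n\}\,du=\frac n{n-1}Ka^{1-1/n}.$$
\e

\begin{theorem}\label{fixedn}
Fix $n\ge2$. Every standardized $X$ with $D(X)<\infty$ satisfies
\begin{equation}\label{fixedupper}
D(S_n)\le C(n+D(X))\,\|p_n-\phi\|_1^{1-1/n}.
\end{equation}
The exponent is optimal: there is a family of standardized $X$, with $D(X)\le2$ and with each moment bounded over the family, along which $0<\|p_n-\phi\|_1\to0$ and
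\begin{equation}\label{fixedlower}
D(S_n)\ge\tfrac14\|p_n-\phi\|_1^{1-1/n}.
\end{equation}
\end{theorem}
\pf
Let $\Delta=\|p_n-\phi\|_1$. Apply \eqref{L1general} and Lemma \ref{peaks} with $\eta=1$ and $a=\Delta$. Then \eqref{fixedupper} follows from $\ln(4n/\Delta)\le n(4n/\Delta)^{1/n}$.

For the example let $a\to0$, $\tau=a^{n+1}$ and $\varepsilon=e^{-1/a}$. Put $U'=\tau\lfloor G/\tau\rfloor+\varepsilon V$, where $V$ is uniform on $[0,1]$ and independent of $G$. Let $U$ be the standardization of $U'$. For small $a$ we have $|U'-G|\le\tau$, so $|U-G|\le C\tau(1+|G|)$. The density of $U'$ is at most $1/\varepsilon$, so $D(U)\le1/a+C$. Let $X$ have the law of $U$ with probability $a$, and that of $G$ otherwise. Its moments are bounded as $a\to0$, and convexity gives $D(X)\le aD(U)\le2$.

Condition on the components from which $X_1,\dots,X_n$ are drawn, and suppose that one of them is Gaussian. The rest of the normalized sum can be coupled with its Gaussian counterpart with mean error at most $C\sqrt n\tau$. The derivative of the density of $G/\sqrt n$ has $L^1$ norm at most $\sqrt n$. So the conditional density of $S_n$ is within $Cn\tau$ of $\phi$ in $L^1$. Therefore $\Delta\le2a^n+Cn\tau\le3a^n$ for small $a$.

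With probability $a^n$ no component is Gaussian. Then $S_n$ lies in a periodic union $A$ of intervals, whose period is at most $1$ and which fills a fraction $n\varepsilon/\tau$ of each period. Thus $\P(G\in A)\le2n\varepsilon/\tau$, and Lemma \ref{event} gives
$$D(S_n)\ge a^n\left(\ln\frac{a^n\tau}{2n\varepsilon}-1\right)=(1-o(1))a^{n-1}.$$
As $\Delta^{1-1/n}\le3a^{n-1}$, this proves \eqref{fixedlower}.
\e

\section{Sharp Bounds in the Central Limit Theorem}\label{sec3}
We now fix the law of $X$ and let $n\to\infty$. Throughout, $\|\cdot\|$ is either an $L^r$ norm, $1\le r\le\infty$, or the Kolmogorov norm
$$\|h\|_{\Kol}:=\sup_x\left|\int_{-\infty}^xh\right|,$$
and $\Delta_n:=\|p_n-\phi\|$. Each of these norms is translation invariant and obeys Minkowski's integral inequality. Each also satisfies
\begin{equation}\label{norms}
\|h\|\le\|h\|_1+\|h\|_\infty,\qquad\left|\int gh\right|\le C_g\|h\|\quad\text{for every Schwartz function }g.
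\end{equation}
The positive constants $C,c$ may depend on $m$, the norm and the law of $X$, but not on $n$ or the truncation level $T$. Dependence on $T$ is shown by writing $C_T$.

\subsection{Local Limit Theorem}
The essential case is described by the following condition, where $m\ge1$ is an integer:
\begin{equation}\label{H}
X\text{ is standardized},\quad\E X^j=\E G^j\ \ (j\le2m),\quad\E X^{2m+2}=\infty.
\end{equation}
We assume \eqref{H} in this subsection. Let $\nu_n(\cdot):=n\P(X/\sqrt n\in\cdot)$, and put
$$u_n:=\int\min\{y^{2m},y^{2m+2}\}\,d\nu_n,\quad a_n:=\int_{|y|\le1}y^{2m+1}d\nu_n,\quad\delta_n:=u_n+|a_n|.$$
We have $\delta_n\le2n^{1-m}\E(X^{2m}\min\{1,|X|/\sqrt n\})$ and $n^mu_n=\E\min\{nX^{2m},X^{2m+2}\}$. Hence
\begin{equation}\label{delta}
\delta_n\to0,\qquad n^m\delta_n\to\infty.
\end{equation}
The leading term of $p_n-\phi$ is
$$\Lambda_n(x):=\int k_y(x)\,d\nu_n(y),\qquad k_y(x):=\phi(x-y)-\sum_{j=0}^{2m}\frac{(-y)^j}{j!}\phi^{(j)}(x).$$
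For $T\ge1$, let $q_n\le p_n$ be the density of the measure $\P(S_n\in\cdot\,,\ \max_i|X_i|\le T\sqrt n)$. The next lemma is proved in \ref{app}.

\begin{lemma}\label{LLT}
Assume \eqref{H} and fix $T\ge1$. For large $n$ the following hold.
\begin{enumerate}
\item $p_n=\tilde p_n+e_n$, where $e_n\ge0$, $\int e_n\le Ce^{-cn}$ and
$$\|\tilde p_n-\phi-\Lambda_n\|_\infty=o(\delta_n).$$
If $p$ is bounded, then $e_n=0$.
\item $q_n=\tilde q_n+e_n^T$, where $e_n^T\ge0$, $\int(1+x^2)e_n^T\le C_Te^{-cn}$ and
$$|\tilde q_n(x)-\phi(x)|\le C_T\delta_n(1+|x|)^{-2m-2}\quad a.e.$$
\item $\|p_n-\phi-\Lambda_n\|_1=o(\delta_n)$.
\end{enumerate}
\end{lemma}

The KL-divergence will be controlled by the large jumps, through
$$A_n(T):=\frac1{(2m)!}\int_{|y|>T}y^{2m}d\nu_n\le\delta_n .$$
The key point is that smaller jumps cannot cancel the contribution of the large ones to $\|\Lambda_n\|$.

\begin{lemma}\label{nocancel}
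Under \eqref{H}, we have $c\delta_n\le\|\Lambda_n\|\le C\delta_n$ and $\Delta_n\ge(1-o(1))\|\Lambda_n\|$. Moreover, for every $T\ge1$,
\begin{equation}\label{key}
\|\Lambda_n\|\ge\left(\|\phi^{(2m)}\|-C/T\right)A_n(T).
\end{equation}
\end{lemma}
\pf
Let $\Theta$ have density $2m(1-\theta)^{2m-1}$ on $[0,1]$, and put $H_y:=\E\phi^{(2m)}(\cdot-\Theta y)$. By Taylor's formula,
\begin{equation}\label{taylor}
k_y=\frac{y^{2m}}{(2m)!}\left(H_y-\phi^{(2m)}\right).
\end{equation}
We have
\begin{equation}\label{Hy}
\|H_y\|\le\|\phi^{(2m)}\|\quad(y\in\R),\qquad\|H_y\|\le C/|y|\quad(|y|\ge1).
\end{equation}
The first bound follows from translation invariance. The second holds because $y^{2m}H_y/(2m)!$ equals $\phi(\cdot-y)$ minus its Taylor polynomial of degree $2m-1$ in $y$. Integrating \eqref{taylor} and using the triangle inequality, we get
$$\|\Lambda_n\|\ge\int\frac{y^{2m}}{(2m)!}\left(\|\phi^{(2m)}\|-\|H_y\|\right)d\nu_n(y).$$
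The integrand is nonnegative, so we may keep only $|y|>T$. This proves \eqref{key}.

Taylor's formula also gives
\begin{equation}\label{taylor2}
\left\|k_y+\frac{y^{2m+1}}{(2m+1)!}\phi^{(2m+1)}\right\|\le Cy^{2m+2}\qquad(y\in\R).
\end{equation}
Using \eqref{taylor2} for $|y|\le1$ and \eqref{taylor} for $|y|>1$, we obtain
\begin{equation}\label{odd}
\left\|\Lambda_n+\frac{a_n}{(2m+1)!}\phi^{(2m+1)}\right\|\le Cu_n .
\end{equation}
Thus $\|\Lambda_n\|\le C\delta_n$. The same argument applied to $\phi'$ gives $\|\Lambda_n'\|\le C\delta_n$.

Next, for $z\in\R$,
$$\int\phi^{(2m)}\left(\phi^{(2m)}-\phi^{(2m)}(\cdot-z)\right)=\tfrac12\|\phi^{(2m)}-\phi^{(2m)}(\cdot-z)\|_2^2\ge c\min\{1,z^2\}.$$
By \eqref{taylor} this yields $-\int\phi^{(2m)}\Lambda_n\ge cu_n$, so $u_n\le C\|\Lambda_n\|$ by \eqref{norms}. Then \eqref{odd} gives $|a_n|\le C\|\Lambda_n\|$, and hence $\|\Lambda_n\|\ge c\delta_n$.

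Finally, let $\phi_\sigma$ be the density of $\sigma G$. For fixed $\sigma>0$, Lemma \ref{LLT}(3) gives
\begin{align*}
\Delta_n\ge\|(p_n-\phi)*\phi_\sigma\|&\ge\|\Lambda_n\|-\sigma\|\Lambda_n'\|-\|p_n-\phi-\Lambda_n\|_1\|\phi_\sigma\|\\
&\ge(1-C\sigma-o(1))\|\Lambda_n\|.
\end{align*}
Since $\sigma$ is arbitrary, the lemma follows.
\e

\subsection{Upper bound for $D(S_n)$}
Define
\begin{equation}
\kappa_m:=\sup_{z>0}\frac{z/2-1}{z^m}=\frac{(m-1)^{m-1}}{(2m)^m},\qquad Q_n:=\frac{D(S_n)(\ln^+(1/\Delta_n))^{m-1}}{\Delta_n}.
\end{equation}
Here $0^0=1$, and $Q_n=0$ if $\Delta_n=\infty$. The supremum is attained at $z=2m/(m-1)$ if $m\ge2$, and is approached as $z\to\infty$ if $m=1$.

\begin{theorem}\label{upper}
Let $X$ be standardized and non-Gaussian, with $D(X)<\infty$ and $\E X^{2m}<\infty$ for an integer $m\ge1$. Then, for every $L^r$ norm and for the Kolmogorov norm,
\begin{equation}\label{main}
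\limsup_{n\to\infty}Q_n\le\frac{(2m)!\,\kappa_m}{\|\phi^{(2m)}\|}.
\end{equation}
\end{theorem}
\pf
\emph{Step 1: $X$ satisfies \eqref{H}.} Fix $T\ge1$ and put $L=\ln(1/\delta_n)$. By Lemmas \ref{LLT} and \ref{nocancel}, we can choose $\eta=C\delta_n$ so that $\|\tilde p_n-\phi\|_\infty\le\eta$ for large $n$. Write $w=w_\eta$. We have both $w\le\eta/\phi$ and $w(x)\le(x^2/2-L)^++C$. Using the first bound for $x^2\le L$ and the second for $x^2>L$, we get
\begin{equation}\label{weight}
w(x)\le C\sqrt{\delta_n}+\left(\kappa_m+\frac CL\right)L^{1-m}x^{2m}1_{\{x^2>L\}}.
\end{equation}

We apply \eqref{split} to $S_n$. Since $p_n\ge\tilde p_n$ and $p_n\ge\tilde q_n$,
$$\frac{((\phi-p_n)^+)^2}\phi\le|\tilde q_n-\phi|\min\{1,\eta/\phi\}\le2|\tilde q_n-\phi|w .$$
Also $(p_n-\phi)^+\le|\tilde q_n-\phi|+e_n^T+(p_n-q_n)$. Therefore
\begin{equation}\label{four}
D(S_n)\le3\int|\tilde q_n-\phi|w+\int e_n^Tw+R_\eta(p_n)+\int(p_n-q_n)w .
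\end{equation}
By Lemma \ref{LLT}(2) and \eqref{weight}, the first term is at most $C_T(\delta_n^{3/2}+\delta_nL^{1/2-m})$. The second is exponentially small in $n$, because $w\le C+x^2/2$. So is the third, by Lemma \ref{peaks} with $a=Ce^{-cn}$ and \eqref{delta}. Hence these three terms are $o(\delta_nL^{1-m})$.

For the last term let $S'=(X_2+\cdots+X_n)/\sqrt n$. By \eqref{H}, $\E(S')^{2m}\le\E G^{2m}$. Thus
\begin{align*}
\int(p_n-q_n)w&\overset a\le\int_{|y|>T}\E w(y+S')\,d\nu_n(y)\\
&\overset b\le C\delta_n^{3/2}+\left(\kappa_m+\frac CL\right)L^{1-m}\int_{|y|>T}(|y|+C)^{2m}d\nu_n(y),
\end{align*}
where `$a$' is the union bound over the index of a large summand, and `$b$' uses \eqref{weight} and Minkowski's inequality. We have shown that
\begin{equation}\label{Dbound}
D(S_n)L^{m-1}\le(1+C/T)^{2m}(2m)!\,\kappa_mA_n(T)+o(\delta_n).
\end{equation}
By Lemma \ref{nocancel}, $\delta_n\le C\Delta_n$ for large $n$, so $\ln^+(1/\Delta_n)\le L+C$. Combining \eqref{Dbound} with \eqref{key} and $\|\Lambda_n\|\le(1+o(1))\Delta_n$, we obtain, for large $T$,
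$$\limsup_{n\to\infty}Q_n\le\frac{(1+C/T)^{2m}(2m)!\,\kappa_m}{\|\phi^{(2m)}\|-C/T}.$$
Letting $T\to\infty$ proves \eqref{main}.

\emph{Step 2: all other laws.} The Gaussian law is determined by its moments. So there is a largest $\ell\ge1$ such that $X$ and $G$ have the same moments up to order $2\ell$.

Suppose that $\E X^{2\ell+2}=\infty$. Then $\ell\ge m$, and the case $\ell=m$ is Step 1. If $\ell>m$, use Lemma \ref{nocancel} and \eqref{Dbound} with $\ell$ in place of $m$, and with the corresponding $\delta_n$ and $L$. They give $\delta_n\le C\Delta_n$ and $D(S_n)=O(\delta_nL^{1-\ell})$. Hence $Q_n=O(L^{m-\ell})\to0$.

Suppose instead that $\E X^{2\ell+2}<\infty$. Let $k\in\{2\ell+1,2\ell+2\}$ be the first index with $\gamma:=\E X^k-\E G^k\ne0$. Expanding the characteristic function at $0$ gives
$$n^{k/2-1}\left(\E e^{itS_n}-e^{-t^2/2}\right)\to\frac{\gamma(it)^k}{k!}e^{-t^2/2}$$
locally uniformly in $t$. Choose a Schwartz function $g$ with compactly supported Fourier transform and $\int g\phi^{(k)}\ne0$. Parseval's identity and \eqref{norms} give
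\begin{equation}\label{regular}
\Delta_n\ge cn^{1-k/2}\quad\text{for large }n.
\end{equation}
Thus $Q_n\le Cn^{k/2-1}(\ln n)^{m-1}D(S_n)$. This tends to $0$ by Lemma \ref{BCGlemma} with $s=\max\{2m,2\ell+2\}$.
\e

For $m=1$ the constant is $1/\|\phi''\|$. Evaluating it gives reverse Pinsker inequalities that need no moment beyond the variance.
\begin{corollary}\label{cor}
If $X$ is standardized and $D(X)<\infty$, then $D(S_n)\le(B+o(1))\|p_n-\phi\|$ as $n\to\infty$, with the following values of $B$:
$$\begin{array}{c|cccc}
\|\cdot\|&L^1&L^2&L^\infty&\text{Kolmogorov}\\ \hline
B&\sqrt{2\pi e}/4&(8\sqrt\pi/3)^{1/2}&\sqrt{2\pi}&\sqrt{2\pi e}
\end{array}$$
\end{corollary}
\begin{remark}
The term $o(1)$ depends on the law of $X$. By Theorem \ref{fixedn}, for each $n\ge2$ the ratio $D(S_n)/\|p_n-\phi\|_1$ is unbounded over laws with $D(X)\le2$ and bounded moments.
\end{remark}

\subsection{Lower bound for $D(S_n)$}
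We now show that \eqref{main} cannot be improved, even for smooth densities having all moments of order below $2m+2$. For $m\ge2$, the example places rare jumps where the weight in \eqref{weight} is largest relative to $x^{2m}$. Write $J(X)=\int(p')^2/p$ for the Fisher information.

\begin{theorem}\label{lower}
For every integer $m\ge1$ there is a symmetric standardized $X$ with a smooth, positive, bounded density, with $J(X)<\infty$, and with $\E|X|^s<\infty$ for all $0<s<2m+2$, such that along a sequence $n_k\to\infty$,
\begin{equation}
Q_{n_k}\to\frac{(2m)!\,\kappa_m}{\|\phi^{(2m)}\|}.
\end{equation}
The same $X$ and $n_k$ serve for all $L^r$ norms and for the Kolmogorov norm.
\end{theorem}
\pf
\emph{Construction.} Let $\lambda_k=2^{3^k}$, so that $\lambda_{k+1}=\lambda_k^3$. Define
$$n_k=\lceil e^{\lambda_k}\rceil,\qquad
y_k=\begin{cases}\lambda_k,&m=1,\\ \sqrt{2m^2\lambda_k/(m-1)},&m\ge2,\end{cases}$$
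and put $x_k=y_k\sqrt{n_k}$ and $\omega_k=\lambda_k^4x_k^{-2m-2}$. Fix a smooth even density $b$ supported in $[-1,1]$ with finite Fisher information, and let
$$\zeta(x)=\sum_{k\ge k_0}\frac{\omega_k}2\left(b(x-x_k)+b(x+x_k)\right).$$
Since $x_k\ge e^{\lambda_k/2}$, the integral $\int|x|^s\zeta$ is finite for $0\le s<2m+2$, and it tends to $0$ as $k_0\to\infty$. For $s=2m+2$ it is infinite.

Choose smooth even functions $h_0,\dots,h_m$ supported in $[-1,1]$ with $\int x^{2i}h_j=1_{\{i=j\}}$ for $0\le i,j\le m$. Put $h=\sum_j(\int x^{2j}\zeta)h_j$, and fix $k_0$ so large that $|h|\le\phi/2$. Then
$$p:=\phi-h+\zeta$$
is a smooth, positive, bounded, even density satisfying \eqref{H}. Its Fisher information is finite by convexity. We regard $p$ as a mixture of $\phi-h$ and the pairs of bumps.

\emph{The norm.} Write $n=n_k$, $\lambda=\lambda_k$, and put
$$\tau=n\omega_k,\qquad M=\tau y_k^{2m}=\lambda^4y_k^{-2}n^{-m}\ge c\lambda^2n^{-m}.$$
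Split $\nu_n=\nu^-+\nu^0+\nu^+$. Here $\nu^-$ comes from $\phi-h$ and the pairs of index below $k$, $\nu^0$ from the $k$-th pair, and $\nu^+$ from the later pairs. All three measures are symmetric, and
\begin{align*}
\int y^{2m+2}d\nu^-&\le Cn^{-m}\Big(1+\sum_{j<k}\lambda_j^4\Big)\le Cn^{-m}\lambda^{4/3}=o(M),\\
\int y^{2m}d\nu^+&\le Cn^{1-m}\sum_{j>k}\lambda_j^4e^{-\lambda_j}=o(M).
\end{align*}
By \eqref{taylor2} and \eqref{taylor} respectively, $\nu^-$ and $\nu^+$ contribute $o(M)$ to $\Lambda_n$ in norm. The measure $\nu^0$ has mass $\tau$ and is supported where $\big||y|-y_k\big|\le1$. Since $y_k\to\infty$, \eqref{taylor} and \eqref{Hy} give
$$\delta_n\sim M,\qquad\left\|\Lambda_n+\frac M{(2m)!}\phi^{(2m)}\right\|=o(M).$$
As $p$ is bounded, parts 1 and 3 of Lemma \ref{LLT} and \eqref{norms} show that $\|p_n-\phi-\Lambda_n\|=o(M)$. Hence
\begin{equation}\label{examplenorm}
\Delta_n\sim\frac{M\|\phi^{(2m)}\|}{(2m)!},\qquad\ln\frac1{\Delta_n}\sim\ln\frac1\tau\sim m\lambda .
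\end{equation}

\emph{The divergence.} Let $E_i$ be the event that $X_i$ is drawn from the $k$-th pair and $|\sum_{j\ne i}X_j|\le\sqrt{ny_k}$. On $E_i$ we have $S_n\in A:=\{|x|\ge y_k-\sqrt{y_k}-1\}$. By the inequalities of Chebyshev and Bonferroni, and the Gaussian tail bound,
$$\P(S_n\in A)\ge\tau(1-1/y_k)-\tau^2,\qquad\P(G\in A)\le e^{-(1-o(1))y_k^2/2}.$$
Lemma \ref{event} now gives
$$D(S_n)\ge(1-o(1))\,\tau\left(\frac{y_k^2}2-m\lambda\right)=(\kappa_m-o(1))\,M(m\lambda)^{1-m}.$$
The last equality holds because $y_k^2/(m\lambda)$ equals $2m/(m-1)$ if $m\ge2$, and tends to infinity if $m=1$. With \eqref{examplenorm}, this gives the required lower limit for $Q_{n_k}$. Theorem \ref{upper} gives the upper limit.
\e

\begin{remark}
For every finite $s$ and every $\theta>1$, Theorem \ref{lower} rules out $D(S_n)=O(\Delta_n^\theta)$ under an $s$-th moment assumption. So no improvement of the exponent in Lemma \ref{YLlemma} can turn the local rate $n^{-1/2}$ into the entropic rate $n^{-1}$. If \emph{all} moments are finite and $D(X)<\infty$, then \eqref{regular} and Lemma \ref{BCGlemma} give $D(S_n)=O(\Delta_n^2)$.
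\end{remark}

\section{Conditional Central Limit Theorem}\label{sec4}
The entropic conditional central limit theorem was proved by Ma \textit{et al.} \cite{Ma} under a Fisher information assumption, and by Ye \textit{et al.} \cite{Ye} under a finite entropy assumption. Yao and Liu \cite{YL} derive a rate for it from Lemma \ref{YLlemma}. We show that the $L^1$ bound of Corollary \ref{cor} has no analogue here, whatever constant is allowed.

Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$, where $X$ need not be standardized. Put $\mathbf Y_n=(Y_1,\dots,Y_n)$. Let $p_n(\cdot|\mathbf Y_n)$ be the density of the standardized conditional law of $S_n$ given $\mathbf Y_n$, and define
$$\bar D_n:=\E D(S_n|\mathbf Y_n),\qquad\bar\Delta_n:=\E\|p_n(\cdot|\mathbf Y_n)-\phi\|_1 .$$

\begin{theorem}\label{conditional}
\begin{enumerate}
\item If $K^2:=\E\V(X|Y)\cdot\E J(X|Y)<\infty$, then for all $n$,
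\begin{equation}
\bar D_n\le C\bar\Delta_n\ln(8K/\bar\Delta_n),
\end{equation}
where $C$ is an absolute constant.
\item For every $s\ge2$ there are $c>0$ and a pair $(X,Y)$, with $\E|X|^s<\infty$ and $J(X|Y)\le1$, such that along a subsequence $0<\bar\Delta_n\to0$ and
\begin{equation}\label{condlower}
\bar D_n\ge c\,\bar\Delta_n\ln(1/\bar\Delta_n).
\end{equation}
\end{enumerate}
\end{theorem}
\pf
1. A density satisfies $\|p\|_\infty\le\int|p'|\le\sqrt J$. Therefore
$$\|p_n(\cdot|\mathbf Y_n)\|_\infty^2\le\V(S_n|\mathbf Y_n)J(S_n|\mathbf Y_n).$$
Stam's inequality \cite{Stam} gives $J(S_n|\mathbf Y_n)\le n^{-1}\sum_iJ(X_i|Y_i)$. By the Cauchy-Schwarz inequality, $\E\|p_n(\cdot|\mathbf Y_n)\|_\infty\le K$, and the Cram\'er-Rao bound gives $K\ge1$. Apply \eqref{L1general} conditionally with $\eta=\|p_n(\cdot|\mathbf Y_n)\|_\infty$, so that $R_\eta=0$. The claim follows from Jensen's inequality for the concave function $(a,b)\mapsto a\ln(b/a)$.

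2. Fix an integer $N\ge4(s+1)$. By Gauss-Hermite quadrature, there is a variable $U$ taking $N$ values and having the same moments as $G$ up to order $N$. Let $n_k=2^{4^k}$. Let $Y=n_k$ with probability $n_k^{-s-1}$ for $k\ge1$, and $Y=0$ otherwise. With $Y,U,G$ independent, put
$$X=YU+G.$$
Then $\E|X|^s<\infty$ and $J(X|Y)\le1$. Given $\mathbf Y_n$, the sum $S_n$ has the law of $G+\sum_iY_iU_i/\sqrt n$.

Take $n=n_k$ large, so that $n_{k-1}=n^{1/4}$. The probability that some $Y_i$ exceeds $n^{1/4}$ is at most $2n^{-s}$. If none does, replace the $U_i$ one at a time by independent standard Gaussian variables. By Taylor's formula for $\phi$, each replacement changes the density by at most $C_s(Y_i/\sqrt n)^N\le C_sn^{-N/4}$ in $L^1$. The final law is Gaussian with the same mean and variance, and the $L^1$ distance is unchanged by standardization. Thus
\begin{equation}\label{condnorm}
\bar\Delta_n\le4n^{-s}+C_sn^{1-N/4}\le C_s'n^{-s}.
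\end{equation}

With probability at least $n^{-s}/2$, exactly one $Y_i$ equals $n$ and all the others are at most $n^{1/4}$. Then $S_n$ has the conditional law of $\sqrt nU+W$, where $W$ is independent of $U$ and $\V(W)\le1+\sqrt n$. Its variance is at least $n$. It is a mixture of $N$ translates of $W$, so its differential entropy is at most $\ln N+\frac12\ln(2\pi e(1+\sqrt n))$. On this event,
$$D(S_n|\mathbf Y_n)\ge\frac12\ln\frac n{1+\sqrt n}-\ln N\ge\frac15\ln n .$$
Hence $\bar D_n\ge\frac1{10}n^{-s}\ln n$, and in particular $\bar\Delta_n>0$. Since $z\ln(1/z)$ increases near $0$, \eqref{condnorm} gives \eqref{condlower}.
\e

\begin{remark}
For $s>6$, the pair in part 2 satisfies the assumptions of the rate theorem \cite[Theorem 3.3]{YL}.
\end{remark}

\appendix
\section{Proof of Lemma \ref{LLT}}\label{app}
Put $N=2m+2$. We treat parts 1 and 2 together by allowing $T=\infty$, in which case $q_n=p_n$. The order $j$ of a derivative ranges over $0,\dots,N$ when $T<\infty$, and $j=0$ when $T=\infty$. In Steps 1--3 the constants may depend on $T$. Define
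$$F(t)=\E e^{itX/\sqrt n}1_{\{|X|\le T\sqrt n\}},\qquad g(t)=e^{-t^2/(2n)},\qquad\chi=n(F-g).$$
The Fourier transform of $q_n-\phi$ is
$$F^n-g^n=\chi B,\qquad B:=\frac1n\sum_{k=0}^{n-1}F^kg^{n-1-k}.$$

\emph{Step 1: one summand.} Let $P(u)=\sum_{k\le2m}(iu)^k/k!$ and $\rho(u)=e^{iu}-P(u)$. Since the first $2m$ moments of $X$ and $G$ agree,
$$\chi(t)=\int_{|y|\le T}\rho(ty)\,d\nu_n-\int_{|y|>T}P(ty)\,d\nu_n-n\E\rho(tG/\sqrt n).$$
For all real $t,y$,
$$\left|\partial_t^j\left(\rho(ty)-\frac{(ity)^{2m+1}}{(2m+1)!}\right)\right|\le y^N(1+|t|)^N .$$
So the Gaussian term in $\chi$ and its derivatives are bounded by $Cn^{-m}(1+|t|)^N$. For finite $T$ we also have
\begin{equation}\label{truncated}
\left|\int_{|y|\le T}y^{2m+1}d\nu_n\right|\le T\delta_n,\quad\int_{|y|\le T}y^Nd\nu_n\le T^2\delta_n,\quad\int_{|y|>T}y^{2m}d\nu_n\le\delta_n .
\end{equation}
For $T=\infty$, split the first integral in $\chi$ at $|y|=1$ and use $|\rho(u)|\le2u^{2m}$ for $|y|>1$. In both cases, by \eqref{delta},
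\begin{equation}\label{chi}
|\chi^{(j)}(t)|\le C\delta_n(1+|t|)^N .
\end{equation}
The Fourier transform of $\Lambda_n$ is $e^{-t^2/2}\psi_n(t)$, where $\psi_n(t)=\int\rho(ty)\,d\nu_n$. For $T=\infty$, the bound on the Gaussian term reads
\begin{equation}\label{psi}
|\chi(t)-\psi_n(t)|\le Cn^{-m}(1+|t|)^N=o(\delta_n)(1+|t|)^N .
\end{equation}

\emph{Step 2: small frequencies.} Let $f$ be the characteristic function of $X$. Choose $t_0\in(0,1]$ such that $|f(t)|\le e^{-t^2/4}$ for $|t|\le t_0$. Since $|F(t)-f(t/\sqrt n)|\le1/n$,
$$\max\{|F(t)|,g(t)\}\le(1+2/n)e^{-t^2/(4n)}\qquad(|t|\le t_0\sqrt n).$$
For $j\ge1$, \eqref{chi} and $F=g+\chi/n$ give $|F^{(j)}|+|g^{(j)}|\le C(1+|t|)^N/n$. In the $j$-th derivative of $F^kg^{n-1-k}$, there are at most $Cn^l$ terms in which exactly $l$ factors are differentiated. Hence, for large $n$,
$$|B^{(j)}(t)|\le C(1+|t|)^{N^2}e^{-t^2/8}\qquad(|t|\le t_0\sqrt n),$$
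and therefore
\begin{equation}\label{small1}
\int_{|t|\le t_0\sqrt n}|(F^n-g^n)^{(j)}|\,dt\le C\delta_n .
\end{equation}
Moreover, $|B-g^{n-1}|\le|\chi|$, so $B(t)\to e^{-t^2/2}$ for each $t$. For $T=\infty$, \eqref{chi}, \eqref{psi} and dominated convergence give
\begin{equation}\label{small2}
\int_{|t|\le t_0\sqrt n}|F^n-g^n-e^{-t^2/2}\psi_n|\,dt=o(\delta_n).
\end{equation}

\emph{Step 3: large frequencies.} Choose $M$ with $\P(p(X)>M)\le1/2$, taking $M=\|p\|_\infty$ if $p$ is bounded. Write $F=F_1+F_2$ by restricting the expectation to $\{p(X)\le M\}$ and $\{p(X)>M\}$ respectively. Let $e_n^T$ be the part of $q_n$ arising when at most one summand has $p(X_i)\le M$, and put $e_n=e_n^\infty$. This function is nonnegative, has mass at most $(n+1)2^{1-n}$, and vanishes if $p$ is bounded. For finite $T$ it is supported in $[-nT,nT]$. So it satisfies the bounds in the lemma, and the $j$-th derivative of its Fourier transform is bounded by $Ce^{-cn}$.

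The Fourier transform of $q_n-e_n^T$ is
$$\Psi:=F^n-F_2^n-nF_1F_2^{n-1}=F_1^2\sum_{k=0}^{n-2}(k+1)F_2^kF^{n-2-k}.$$
Since $X$ has a density, there is $\theta<1$ such that $|F|,|F_2|\le\theta$ for $|t|>t_0\sqrt n$ and large $n$. For finite $T$, the derivatives of $F$ and $F_2$ of order $j$ are bounded by $T^j$. Plancherel's theorem gives $\|F_1^{(j)}\|_2^2\le C\sqrt n$. By the Leibniz rule and the Cauchy-Schwarz inequality,
$$\int_{|t|>t_0\sqrt n}|\Psi^{(j)}|\,dt\le Cn^{N+3}\theta^n .$$
The integrals of $|(g^n)^{(j)}|$ and $e^{-t^2/2}|\psi_n|$ over this range are also exponentially small. By \eqref{delta}, all these errors are $o(\delta_n)$. Fourier inversion now gives part 1 from \eqref{small2}, and part 2 from \eqref{small1} with $j=0$ and $j=N$.

\emph{Step 4: the $L^1$ norm.} Fix $T,R\in[1,\infty)$. By part 1, the integral of $|p_n-\phi-\Lambda_n|$ over $[-R,R]$ is $o(\delta_n)$. We have $\int(p_n-q_n)\le\nu_n(|y|>T)\le\delta_n/T^2$, so part 2 gives
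$$\int_{|x|>R}|p_n-\phi|\le(T^{-2}+C_T/R+o(1))\delta_n .$$
Taylor's formula for $|y|\le T$, together with \eqref{truncated}, gives
$$|\Lambda_n(x)|\le\int_{|y|>T}\phi(x-y)\,d\nu_n(y)+C_T\delta_n(1+|x|)^{-2}.$$
Hence $\int_{|x|>R}|\Lambda_n|\le(T^{-2}+C_T/R)\delta_n$. Letting $n\to\infty$, then $R\to\infty$, and finally $T\to\infty$ proves part 3.
\e

\end{document}
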